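# THE NUMBER OF IMPUTATIONS NEEDED BY STOCHASTIC VERSIONS OF THE EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Stochastic versions of the EM algorithm explore a likelihood through simulations, or imputations, of the missing data. We determine how many exact imputations the best algorithm needs, in the worst case, to bring the standardized score below $\varepsilon$. The complete data follow a natural exponential family with $p\ge2$ parameters, and the log-likelihood starts at most $\Delta$ below its supremum, with $\Delta/\varepsilon$ large.

If the fraction of missing information is bounded and certain third and fourth moments are controlled by a constant $K$, with $4\sqrt p\le K\le\sqrt p/(2\varepsilon)$, the answer is of exact order $\sqrt p\,K\Delta/\varepsilon^3$. The lower bound applies to every algorithm that sees the data only through imputations. It holds already for two parameters and a likelihood with a single stationary point. It is attained by a corrected stochastic approximation procedure, whereas the SAEM algorithm with a fixed square-summable step-size sequence needs at least order $\varepsilon^{-4}$.

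If the missing data mechanism is arbitrary and the complete data have skewness at most $2M$, with $1\le M\le\sqrt p/(11\varepsilon)$ and $\varepsilon\le1$, the answer for fixed $p$ is $M\Delta/\varepsilon^3$ up to logarithms. This budget also yields an approximate local maximum.

**Keywords:** Incomplete data; EM algorithm; SAEM algorithm; Monte-Carlo maximum likelihood; Stochastic approximation; Minimax lower bound.

**AMS-classification:** Primary: 62F10, 65C05; Secondary: 62L20, 90C60.

## 1. Introduction

The EM algorithm of Dempster et al. (1977) requires a conditional expectation, which in many models can only be simulated. The Monte-Carlo EM (MCEM) algorithm of Wei and Tanner (1990) draws a new batch of imputations at each iteration. The Stochastic Approximation EM (SAEM) algorithm of Delyon, Lavielle and Moulines (1999) keeps a running average of all of them. These authors proved its convergence and found its limiting distribution near a regular maximum. They also argued that, because it reuses its simulations, SAEM needs fewer of them than MCEM to get near a mode. Limit theorems do not describe that phase of the computation. They leave open how much can be saved by reusing imputations, and whether SAEM saves that much.

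Part of the picture is known. Exact EM reaches a score of size $\varepsilon$ in order $\varepsilon^{-2}$ iterations (see Kunstner et al. (2021) for an invariant formulation). The non-asymptotic bounds for SAEM are of order $\varepsilon^{-4}$ (Dieuleveut et al. (2023), Gruffaz et al. (2024)). Variance-reduced incremental EM methods (Karimi et al. (2019)) address a different cost, since they compute exact expectations for individual observations. In general stochastic optimization, recursive variance reduction gives $\varepsilon^{-3}$ (Fang et al. (2018)). Arjevani et al. (2020, 2023) proved that the exponents 3 and 4 are optimal for the corresponding oracles, and Paczolay et al. (2026) obtained similar bounds for black-box models of policy gradient.

These lower bounds do not apply to imputation. The constructions of Arjevani et al. choose the noise separately from the objective function, in a dimension that grows as a power of $1/\varepsilon$. In an exponential family the likelihood *determines* the law of the imputations, by uniqueness of the Laplace transform. Moreover, one imputation gives an unbiased estimate of every likelihood ratio (Geyer and Thompson (1992), Geyer (1994)). With few parameters, one might therefore hope for the Monte-Carlo rate $\varepsilon^{-2}$.

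In this contribution we show that the true exponent is 3, and we identify the factor in front of it. The framework and the assumptions are given in section 2. The central result is a lower bound for all imputation algorithms, in every dimension $p\ge2$ (section 3). Under moment conditions, it is matched up to a constant factor by a stochastic approximation procedure corrected with the formula of Louis (1982). It is not matched by SAEM under its usual step-size conditions (section 4). Finally, when the skewness of the complete data is bounded, the moment conditions on the missing data can be removed, at a cost that is logarithmic for fixed $p$. The point found is then an approximate local maximum (section 5).

## 2. Incomplete data models and imputation algorithms

Let $\Theta$ be an open convex subset of $\mathbb R^p$ and $\mu$ a non-zero positive Borel measure on $\mathbb R^p$. Define

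$$f(z;\theta)\triangleq e^{\langle z,\theta\rangle-\psi(\theta)},\qquad l(\theta)\triangleq\log\int f(z;\theta)\mu(dz),\qquad P_\theta(dz)\triangleq e^{-l(\theta)}f(z;\theta)\mu(dz).\tag{1}$$

This is the model of Delyon et al. (1999) in natural form, with $z$ standing for the complete data sufficient statistic. The function $\psi$ describes the complete data model, and the observations enter through $\mu$. An *imputation* at $\theta$ is a draw $Z$ from $P_\theta$. We always assume the following.

- **(M1)** The function $\psi$ is three times continuously differentiable and tends to $+\infty$ at every boundary point of $\Theta$. The complete data information $I(\theta)\triangleq\partial^2\psi(\theta)$ is positive definite.
- **(M2)** The starting point $\theta_0$ satisfies $\sup_\Theta l\le l(\theta_0)+\Delta<\infty$.

The identities of Fisher and Louis read

$$\partial l(\theta)=E_\theta Z-\partial\psi(\theta),\qquad \partial^2l(\theta)=\mathrm{Cov}_\theta(Z)-I(\theta).\tag{2}$$

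Write $|\cdot|$ for the Euclidean norm, $\|u\|_\theta=|I(\theta)^{1/2}u|$ and $\|v\|_\theta^*=|I(\theta)^{-1/2}v|$. Stationarity is measured by the standardized score

$$\chi(\theta)\triangleq\|\partial l(\theta)\|_\theta^*.\tag{3}$$

Its square is the rate at which the Lyapunov function of SAEM decreases along the mean field (Delyon et al. (1999), Lemma 2).

**Definition:** An *imputation algorithm with budget $n$* chooses $n$ parameters successively, receives a fresh imputation at each, and returns a point $\hat\theta\in\Theta$. Its choices may depend on the earlier imputations, on an independent random seed, and on $\psi$, $\theta_0$, $\varepsilon$ and the constants in the assumptions. They may not depend on $\mu$ in any other way. The *complexity* $n^\star$ of a class of models is the smallest budget for which some algorithm achieves $P(\chi(\hat\theta)\le\varepsilon)\ge3/4$ on every model of the class.

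Computation and memory are unrestricted. The definition covers MCEM, SAEM, stochastic gradient and Newton methods, averaging, and all forms of reweighting by the ratios $f(z;\theta')/f(z;\theta)$.

We consider two classes. The first restricts only the complete data model.

- **(SK($M$))** For all $\theta$ and $u$, $\ |\partial^3\psi(\theta)[u,u,u]|\le2M\|u\|_\theta^3$.

When $\psi$ is a log-partition function, this says that every linear function of the complete data statistic has skewness at most $2M$. It holds for normal models with unknown mean and covariance, and for gamma models with known shape. It fails for Poisson and multinomial models, whose skewness is unbounded.

Under (M1) and (SK($M$)), the function $M^2\psi$ is standard self-concordant. Hence (Nesterov (2004), Theorems 4.1.5 and 4.1.6), $M\|u\|_\theta<1$ implies $\theta+u\in\Theta$ and

$$(1-M\|u\|_\theta)^2I(\theta)\le I(\theta+u)\le(1-M\|u\|_\theta)^{-2}I(\theta).\tag{4}$$

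The second class also restricts the imputations. Fix $\kappa\ge2$, put $\xi=Z-E_\theta Z$, and denote the Frobenius norm by $\|\cdot\|_F$.

- **(REG($K$))** For all $\theta$ and $u$:
  1. $\mathrm{Cov}_\theta(Z)\le\kappa I(\theta)$;
  2. $E_\theta\big[(\|\xi\|_\theta^*)^2\langle\xi,u\rangle^2\big]\le K^2\|u\|_\theta^2$;
  3. $\|I(\theta)^{-1/2}\,\partial^3\psi(\theta)[u]\,I(\theta)^{-1/2}\|_F\le K\|u\|_\theta$.

The first condition bounds the fraction of missing information. Given the first, the second holds for Gaussian imputations with $K$ of order $\sqrt p$. The third is the strong self-concordance of Laddha et al. (2020), and implies (SK($K/2$)).

Throughout, $c$ and $C$ denote positive constants that depend at most on $\kappa$ and may change from line to line.

## 3. A lower bound for all imputation algorithms

**Theorem 1.** *There are numerical constants $c,C$ with the following property. Let $p\ge2$, $M>0$, $0<\varepsilon\le\sqrt p/(11M)$ and $\Delta\ge C\sqrt p\,\varepsilon/M$. There exist a pair $(\psi,\theta_0)$, depending only on $p$ and $M$, and a finite set of measures $\mu$ such that:*

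- **(i)** *each of these models satisfies (M1-2), (SK($M$)) and (REG($K$)) with $K^2=8p+26M^2$, and its likelihood has a single stationary point;*
- **(ii)** *for every imputation algorithm with budget $n\le c\sqrt p\,M\Delta/\varepsilon^3$, one of these models gives*

$$P\Big(\chi(\hat\theta)>\varepsilon\ \text{ and }\ l(\hat\theta)\le\sup l-\Delta/3\Big)\ge3/4.\tag{5}$$

The proof uses a family whose Fisher metric is that of the hyperbolic plane. The idea that hyperbolic volume growth obstructs optimization is due to Hamilton and Moitra (2021), who considered gradients with independent added noise; see also Criscitiello and Boumal (2022). Here the noise cannot be chosen. We need a likelihood whose own imputations carry very little information, and we obtain one from infinite divisibility.

### 3.1. A two-parameter model.

Write $\theta=(a,b)$, $z=(x,v)$ and $t=t(\theta)=-b-a^2/2$, and let $\Theta=\{t>0\}$. On $\mathbb R\times(0,\infty)$ define

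$$\nu(dz)=\frac{dv}v\,\mathcal N(0,v)(dx),\qquad \nu_\theta(dz)\triangleq e^{\langle z,\theta\rangle}\nu(dz)=e^{-tv}\frac{dv}v\,\mathcal N(av,v)(dx).\tag{6}$$

For $\lambda>0$, the measure $m_\lambda=v^\lambda\nu/\Gamma(\lambda)$ has Laplace transform $t^{-\lambda}$. We take $\psi=-\lambda\log t$. The complete data are then a gamma variable $v$ with shape $\lambda$ and rate $t$, together with $x\sim\mathcal N(av,v)$. This is a gamma-Gaussian family (Casalis (1996)). In the coordinates $(a,t)$, the quadratic form $I(\theta)$ is $\lambda(da^2/t+dt^2/t^2)$.

Fix $0<\alpha\le\lambda/2$ and $r>0$. For $y\in[0,1]$, put

$$w_y(z)=\sqrt2\exp\Big(-\frac{(x-yv)^2}{2v}-rv\Big),\qquad d=\frac{(a-y)^2}4+r.$$

A Gaussian integration gives

$$\int w_y(x,v)\,\mathcal N(av,v)(dx)=e^{-dv}.\tag{7}$$

Thus $w_ym_{2\alpha}$ has Laplace transform $(t+d)^{-2\alpha}$. Our model and its log-likelihood are

$$\mu_y\triangleq m_{\lambda-\alpha}*(w_ym_{2\alpha}),\qquad l(\theta)=\alpha\log\frac t{(t+d)^2}.\tag{8}$$

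Since $v^\alpha w_y$ is bounded, $\mu_y$ has a bounded density with respect to $m_\lambda=m_{\lambda-\alpha}*m_\alpha$. After scaling, this density is the conditional probability of an observed event given the complete data. So (8) is an incomplete data likelihood in the usual statistical sense.

In the coordinates $(a,t)$ we have $t\,\partial_tl=\alpha(1-2t/(t+d))$ and $\partial_al=-\alpha(a-y)/(t+d)$. It follows that

$$\chi(\theta)^2=\frac{t^2(\partial_tl)^2+t(\partial_al)^2}\lambda=\frac{\alpha^2}\lambda\Big(1-\frac{4tr}{(t+d)^2}\Big).$$

Now $(t+d)^2\ge4td\ge4tr$. The only stationary point is therefore the global maximum $a=y$, $t=r$, where $l=-\alpha\log(4r)$. Moreover,

$$\chi(\theta)^2\ge\frac{\alpha^2}\lambda\Big(1-\frac rd\Big),\qquad \sup l-l(\theta)\ge\alpha\log\frac dr.\tag{9}$$

The imputations have a useful representation. Let $\Pi$ be a Poisson process with intensity $\pi_y\nu_\theta$, where

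$$\pi_y\triangleq\lambda-\alpha+2\alpha w_y,\qquad \lambda/2\le\pi_y\le2\lambda.\tag{10}$$

The sum of its points converges absolutely, since $\int|z|\,d\nu_\theta<\infty$. Denote by $t',d'$ the values of $t,d$ at $\theta+u\in\Theta$. By Campbell's formula (Kingman (1993)), (6) and (7), the log-Laplace transform of the sum at $u$ is

$$\int(e^{\langle z,u\rangle}-1)\,\pi_y\,d\nu_\theta=(\lambda-\alpha)\log\frac t{t'}+2\alpha\log\frac{t+d}{t'+d'}.$$

Here we used $\int_0^\infty(e^{-t'v}-e^{-tv})\,dv/v=\log(t/t')$. This is also the log-Laplace transform of $P_\theta$. Hence *an imputation at $\theta$ may be realized as the sum of the points of $\Pi$.*

### 3.2. The rate at which $y$ can be learned.

Let $T\ge1$ be an integer and $r=9^{-T}$. For a word $\omega\in\{0,1\}^T$, put $y(\omega)=2\sum_{j\le T}\omega_j3^{-j}$, and consider the model with $y=y(\omega)$.

For $a\in\mathbb R$, let $\omega(a)$ be the word whose value is closest to $a$, with ties broken in a fixed way. Let $D(a)$ be the number of leading digits common to $\omega(a)$ and $\omega$. If $D(a)<T$, then

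$$2|a-y|\ge|y(\omega(a))-y|\ge3^{-D(a)-1}.$$

If $D(a)=T$, we use $d\ge r$. In both cases,

$$d\ge9^{-D(a)}/144.\tag{11}$$

By (9) and (11), an algorithm must discover the digits of $y$ in order to climb. Each digit is worth about $\alpha$ in log-likelihood. We now show that each one costs at least about $\lambda/\alpha^2$ imputations.

**Lemma 1.** *Let $\omega$ have any distribution under which its first $J$ digits are deterministic. For every $\theta=(a,b)\in\Theta$, the mutual information between $\omega$ and $\Pi$ is at most*

$$C\,\frac{\alpha^2}\lambda\Big(1+E(D(a)-J)^+\Big).$$

The proof is given in Appendix A. The bound is large when many unknown digits are likely to be guessed correctly. The next lemma shows that no algorithm can exploit this.

**Lemma 2.** *Let $\omega$ be uniform on $\{0,1\}^T$. The output $\hat\theta=(\hat a,\hat b)$ of any algorithm with budget $n$ satisfies $E\,D(\hat a)\le10+Cn\alpha^2/\lambda$.*

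**Proof of Lemma 2:** Consider an observer who knows the seed of the algorithm, sees the whole process $\Pi$ behind each imputation, and sometimes receives a hint. Let $\mathcal G$ be the observer's current $\sigma$-algebra. We maintain a $\mathcal G$-measurable integer $J$, initially $0$, such that the first $J$ digits of $\omega$ are $\mathcal G$-measurable. Let $H$ be the entropy, in bits, of the conditional law of $\omega$ given $\mathcal G$. Initially $H=T$, and at all times $H\le T-J$.

Each time the algorithm names a parameter $(a,b)$, whether for an imputation or as its output, put

$$N=(D(a)-J)^+,\qquad \bar N=E[N|\mathcal G].$$

If $\bar N\ge10$, we reveal $N$ to the observer and replace $J$ by $J+N$. The additional digits are then known, because they are those of $\omega(a)$. Whether or not a hint is given, we now have $E[(D(a)-J)^+|\mathcal G]\le10$.

A hint raises $J$ by $\bar N$ on average, and lowers $H$ on average by the entropy of $N$. Among laws on the non-negative integers with mean $\bar N$, the geometric law has the largest entropy. The entropy of $N$ is therefore at most $\log_2(e(1+\bar N))$, which is at most $\bar N/2$ for $\bar N\ge10$.

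An imputation lowers $H$ on average by at most $C\alpha^2/\lambda$, by Lemma 1 applied conditionally on $\mathcal G$. Adding up both contributions, the final values of $H$ and $J$ satisfy

$$T-\tfrac12EJ-Cn\alpha^2/\lambda\le EH\le T-EJ.$$

Thus $EJ\le2Cn\alpha^2/\lambda$. The proof is concluded by noting that $E\,D(\hat a)\le EJ+10$. ■

### 3.3. Passage to dimension $p$.

Take the product of $q=\lfloor p/2\rfloor$ copies of this model, each with its own word and each started at $(a,t)=(0,1)$. If $p$ is odd, add one coordinate with $\psi(\theta)=\theta^2/2$ and $\mu=\mathcal N(0,1/2)$, started at its maximizer $0$. The functions $\psi$, $l$ and $\chi^2$ are sums over the blocks, and the blocks of an imputation are independent.

**Lemma 3.** *The product model satisfies (M1), (SK($\lambda^{-1/2}$)) and (REG($K$)) with $K^2=8p+26/\lambda$.*

This is a computation of cumulants, given in Appendix A.

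**Proof of Theorem 1:** Choose

$$\lambda=M^{-2},\qquad \alpha=\frac{3\varepsilon}{M\sqrt q},\qquad T=\Big\lfloor\frac\Delta{3\alpha q}\Big\rfloor=\Big\lfloor\frac{M\Delta}{9\varepsilon\sqrt q}\Big\rfloor.$$

Since $q\ge p/3$, the assumption on $\varepsilon$ gives $\alpha\le\lambda/2$. The assumption on $\Delta$ gives $T\ge240$ if $C$ is large. At the starting point $t+d\le2$, so each block starts at most $\alpha\log(1/r)\le3\alpha T$ below its maximum. Hence (M2) holds, and (i) follows from Lemma 3 and section 3.1.

Draw the $q$ words independently and uniformly, and let $D_i$ be the value of $D$ at the output in block $i$. Lemma 2 applies to each block, because the other words and the randomness used to impute the other blocks may be included in the seed. Since $\alpha^2/\lambda=9\varepsilon^2/q$, Markov's inequality gives

$$P\Big(\sum_iD_i\ge qT/3\Big)\le\frac{30+Cn\varepsilon^2/q}T\le\frac14$$

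when $n\le c\sqrt p\,M\Delta/\varepsilon^3$ and $c$ is small. The same bound then holds for at least one fixed choice of the words.

Suppose that $\sum_iD_i<qT/3$. At least half of the blocks have $D_i\le T-3$, and for these $d\ge2r$ by (11). By (9), $\chi(\hat\theta)^2\ge q\alpha^2/(4\lambda)>\varepsilon^2$. By (9) and (11) again,

$$\sup l-l(\hat\theta)\ge\alpha q\big(\tfrac23T\log9-\log144\big)\ge\alpha q(T+1)\ge\Delta/3.$$

This proves (5). ■

## 4. An optimal stochastic approximation procedure

A running average of imputations becomes biased when the parameter moves. By (2), the change in the score can itself be estimated without bias, so the average can be corrected as it goes.

This device comes from stochastic optimization and policy gradient methods: see Cutkosky and Orabona (2019), Shen et al. (2019), Arjevani et al. (2020), Tran and Cutkosky (2022) and Fatkhullin et al. (2023). We implement it in a moving frame $W_k$ satisfying $W_k^tI(\theta_k)W_k=\mathrm{Id}$. This prevents past errors from being amplified when the information matrix changes.

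Put $W_0=I(\theta_0)^{-1/2}$ and $\hat h_0=W_0^t(\bar Z-\partial\psi(\theta_0))$, where $\bar Z$ is the mean of $m_0$ imputations at $\theta_0$. Iteration $k\ge0$ has three steps.

- *Ascent:* set $u_k=\eta_kW_k\hat h_k/|\hat h_k|$ (zero if $\hat h_k=0$), and
$$\theta_{k+1}=\theta_k+u_k,\qquad R_k=(W_k^tI(\theta_{k+1})W_k)^{-1/2},\qquad W_{k+1}=W_kR_k.$$
- *Simulation:* impute $Z$ at $\theta_{k+1}$. Draw $\theta'$ uniformly on $[\theta_k,\theta_{k+1}]$ and impute $Z',Z''$ at $\theta'$. Form
$$Y=Z-\partial\psi(\theta_{k+1}),\qquad V=\tfrac12\langle Z'-Z'',u_k\rangle(Z'-Z'')-I(\theta')u_k.$$
Let $(Y_k,V_k)$ be the mean of $m$ independent repetitions.
- *Corrected stochastic approximation:*
$$\hat h_{k+1}=(1-\gamma_k)\big\{\hat h_k+W_k^tV_k+(W_{k+1}-W_k)^tY_k\big\}+\gamma_kW_{k+1}^tY_k.\tag{12}$$

**Theorem 2.** *Assume (M1-2) and (REG($K$)), with $K\ge\sqrt p$.*

- **(i)** *Let $0<\varepsilon\le\min(1,\Delta)$. For suitable $m,m_0$ and constant step-sizes, the procedure uses at most $C\sqrt p\,K\Delta/\varepsilon^3$ imputations, and a uniformly chosen iterate $\hat\theta$ satisfies $P(\chi(\hat\theta)\le\varepsilon)\ge3/4$.*
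- **(ii)** *Let $m=m_0=1$, $\gamma_k=(k+1)^{-2/3}$ and $\eta_k=\gamma_k/(K\log^2(k+3))$. Then w.p. 1, $l(\theta_k)$ converges and $\chi(\theta_k)\to0$. Moreover, for all $n\ge1$,*
$$\min_{k<n}E\chi(\theta_k)\le K(\Delta+C)\,n^{-1/3}\log^2(n+2).$$

The proof is in Appendix B. It requires neither compactness of the trajectory nor truncation. Applying Theorem 1 with $M=K/8$, we obtain the complexity up to a constant factor.

**Corollary 1.** *Let $p\ge2$, $4\sqrt p\le K\le\sqrt p/(2\varepsilon)$ and $\Delta\ge C\varepsilon$. The class of models satisfying (M1-2) and (REG($K$)) has complexity*

$$c\,\frac{\sqrt p\,K\Delta}{\varepsilon^3}\le n^\star\le C\,\frac{\sqrt p\,K\Delta}{\varepsilon^3}.\tag{13}$$

**Remark 1.** *As $K$ runs through its range, (13) goes from $p\Delta/\varepsilon^3$ to $p\Delta/\varepsilon^4$. The latter is the familiar order for stochastic gradient methods, which reuse nothing. The tails of the imputations thus decide how much reuse can save.*

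We now compare this with SAEM. That algorithm sets $S_0=\partial\psi(\theta_0)$ and $S_k=S_{k-1}+\gamma_k(\bar Z_k-S_{k-1})$, where $\bar Z_k$ is the mean of $m(k)$ imputations at $\theta_{k-1}$. It then takes for $\theta_k$ the maximizer of $\langle S_k,\theta\rangle-\psi(\theta)$.

**Proposition 1.** *Let $\gamma_k\in[0,1]$ and $m(k)$ be deterministic, with $\sum_k\gamma_k^2/m(k)\le A$. Assume $2\varepsilon^2<\Delta$ and $16\sqrt A\,\varepsilon\le\Delta$. There is a model satisfying (M1-2) and (REG($\sqrt{p+2}$)) on which, with probability at least $3/4$, $\chi>\varepsilon$ on the convex hull of all SAEM iterates computed with the first $\Delta^2/(64A\varepsilon^4)$ imputations.*

Every schedule satisfying condition (SAEM1) of Delyon et al. (1999) has a finite $A$. So does MCEM when $\sum1/m(k)<\infty$. The convex hull accounts for averaging.

**Proof of Proposition 1:** Let $\tau=2\varepsilon^2/\Delta$ and let $e$ be a unit vector. Take $\psi(\theta)=|\theta|^2/2$, $\theta_0=0$ and $\mu=\mathcal N(2\varepsilon e,(1-\tau)\mathrm{Id})$. Then $l(\theta)=2\varepsilon\langle e,\theta\rangle-\tau|\theta|^2/2$, the assumptions hold, and $\chi>\varepsilon$ on the half-space $\langle e,\theta\rangle<\Delta/(2\varepsilon)$.

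The sequence $x_k=\langle e,\theta_k\rangle$ satisfies

$$x_k=(1-\tau\gamma_k)x_{k-1}+2\varepsilon\gamma_k+U_k-U_{k-1},$$

where $U$ is a martingale with $U_0=0$ and $EU_k^2\le A$. By Kolmogorov's inequality, $|U_k|<2\sqrt A$ for all $k$ with probability at least $3/4$. On this event, sum the recursion from the last index at which $x$ was non-positive. If $n$ imputations have been used up to step $k$, the Cauchy–Schwarz inequality gives

$$x_k<2\varepsilon\sum_{j\le k}\gamma_j+4\sqrt A\le2\varepsilon\sqrt{An}+4\sqrt A.$$

For $n\le\Delta^2/(64A\varepsilon^4)$, each term on the right is at most $\Delta/(4\varepsilon)$. ■

## 5. Local maxima under an arbitrary missing data mechanism

The first two conditions in (REG) concern the law of the imputations, which is the intractable part of the model. They can be dispensed with, for a reason visible in (2). Where the imputations are widely dispersed, $l$ is strongly convex in some direction, and this offers a way to climb. We use a few imputations at neighboring parameters either to find such a direction or to certify exponential moments.

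**Theorem 3.** *Assume (M1-2) and (SK($M$)), with $M\ge1$. Let $0<\varepsilon\le\min(1,\Delta,\sqrt p/M)$ and $0<\beta<1$, and put $L=C_*\log\big(pM(3+\Delta)/(\varepsilon\beta)\big)$, where $C_*$ is a large numerical constant. The algorithm below uses at most $CL^5p^{3/2}M\Delta/\varepsilon^3$ imputations. With probability at least $1-\beta$, its output satisfies*

$$l(\theta')\le l(\hat\theta)+\varepsilon\|\theta'-\hat\theta\|_{\hat\theta}\quad\text{whenever}\quad\|\theta'-\hat\theta\|_{\hat\theta}\le\frac1{96ML\sqrt p}.\tag{14}$$

*In particular $\chi(\hat\theta)\le\varepsilon$.*

The radius in (14) depends on $\varepsilon$ only through a logarithm, and no condition is placed on the Hessian of $l$. Hence (14) excludes any saddle point, degenerate or not, from which $l$ rises by more than the stated tolerance within that radius. Combining Theorems 1 and 3, with $\beta=1/4$, gives the following.

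**Corollary 2.** *Let $p\ge2$, $M\ge1$, $\varepsilon\le\min(1,\sqrt p/(11M))$ and $\Delta\ge C\sqrt p\,\varepsilon$. The class of models satisfying (M1-2) and (SK($M$)) has complexity*

$$c\sqrt p\,\frac{M\Delta}{\varepsilon^3}\le n^\star\le CL^5p^{3/2}\frac{M\Delta}{\varepsilon^3}.$$

To describe the algorithm, set

$$h=\frac1{6M},\qquad\rho=\frac1{24ML},\qquad\delta=\frac\varepsilon{24L\sqrt p}\le\rho,\qquad \mathcal U=\{u:|u|_1\le\rho\}.$$

At the current point $\theta$, write $X=I(\theta)^{-1/2}(Z-\partial\psi(\theta))$ and $\theta(u)=\theta+I(\theta)^{-1/2}u$. Then

$$\varphi(u)\triangleq l(\theta(u))-l(\theta)=F(u)-\Psi(u),\qquad F(u)\triangleq\log E_\theta e^{\langle u,X\rangle},\tag{15}$$

where $\Psi(u)=\psi(\theta(u))-\psi(\theta)-\langle\partial\psi(\theta),\theta(u)-\theta\rangle$ is known. By (4), $0\le\Psi(u)\le2|u|^2$ for $|u|\le1/(2M)$. One round goes as follows.

- *Probing:* for each of the $2p$ signed coordinate vectors $e$, draw $\lceil8L\rceil$ imputations at $\theta(he)$, and let $m_e$ be a sample median of $h\langle e,X\rangle$. If the largest $m_e$ is at least 5, move to the corresponding $\theta(3he)$ and end the round.
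- *Reweighting:* otherwise draw $n_1=\lceil C_1L/\delta^2\rceil$ imputations at $\theta$. Define $\hat F$ and $\hat\varphi=\hat F-\Psi$ by replacing the expectation in (15) with the sample mean. Let $\hat u$ maximize $\hat\varphi(u)-\delta|u|_1$ over $\mathcal U$, and move to $\theta(\hat u)$.
- *Stopping:* if $\hat\varphi(\hat u)\le\delta\rho/2$, stop and return $\hat\theta=\theta(\hat u)$.

The algorithm is halted in any case after $N_0=\lfloor4\Delta/(\delta\rho)\rfloor+1$ rounds. The reweighting step is the constrained Monte-Carlo likelihood method of Geyer and Thompson (1992), with a penalty in the manner of Ekeland (1974). Its accuracy is given by the next lemma, proved in Appendix C.

**Lemma 4.** *Let $C_1$, and then $C_*$, be large enough. Assume that $F(he)\le7$ for all signed coordinate vectors $e$, and put $\sigma^2=\max(1,\max_iE_\theta X_i^2)$. Then $\sigma\rho\le1$ and, with probability at least $1-e^{-L/2}$,*

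$$\sup_{u\in\mathcal U}|\partial\hat F(u)-\partial F(u)|_\infty\le\sigma\delta/100.\tag{16}$$

**Proof of Theorem 3:** We first analyze one round, conditionally on the past.

*Step 1: probing.* The empirical distribution function of $n$ independent draws is uniformly within $x$ of the true one with probability at least $1-2e^{-2nx^2}$ (Massart (1990)). Apply this with $x=1/4$. Except with probability $4pe^{-L}$, for every $e$, both events $\{h\langle e,X\rangle\ge m_e\}$ and $\{h\langle e,X\rangle\le m_e\}$ have $P_{\theta(he)}$-probability at least $1/4$.

We have $F(u)-F(he)=\log E_{\theta(he)}\exp\langle u-he,X\rangle$. The choices $u=3he$ and $u=0$ give

$$F(3he)-F(he)\ge2m_e-\log4,\qquad F(he)\le m_e+\log4.$$

Let $e$ maximize $m_e$. By convexity, $F(he)\ge-F(-he)\ge-m_e-\log4$. Hence

$$\varphi(3he)\ge m_e-2\log4-\tfrac12.$$

If $m_e\ge5$, the round therefore raises $l$ by at least 1. Otherwise the hypothesis of Lemma 4 holds.

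*Step 2: reweighting.* Assume that (16) holds. Since $\hat\varphi(0)=\varphi(0)=0$, we have $|\hat\varphi-\varphi|\le\sigma\delta\rho/100$ on $\mathcal U$.

Suppose first that $\sigma>4$. For some $i$ we have $E_\theta\cosh(\rho X_i)\ge1+\rho^2\sigma^2/2$. Since $\sigma\rho\le1$, some signed coordinate vector $e$ satisfies $F(\rho e)\ge\rho^2\sigma^2/3$. Comparing $\hat u$ with $\rho e$ and using $\delta\le\rho$, we find

$$\min\{\hat\varphi(\hat u),\varphi(\hat u)\}\ge\rho^2(\sigma^2/3-3-\sigma/50)\ge\delta\rho.$$

The algorithm does not stop, and $l$ rises by at least $\delta\rho$.

Suppose now that $\sigma\le4$. If the algorithm does not stop, $l$ rises by at least $\delta\rho/2-\delta\rho/25\ge\delta\rho/4$. If it stops, comparison with $u=0$ gives $\delta|\hat u|_1\le\hat\varphi(\hat u)\le\delta\rho/2$, so that $|\hat u|_1\le\rho/2$. By (16) and the definition of $\hat u$, for all $u\in\mathcal U$,

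$$\varphi(u)-\varphi(\hat u)\le(\delta+\delta/25)|u-\hat u|_1\le2\delta|u-\hat u|_1.$$

By (4), $|u-\hat u|_1\le2\sqrt p\,\|\theta(u)-\hat\theta\|_{\hat\theta}$. Thus the ball in (14) is contained in $\theta(\mathcal U)$, and (14) follows from $4\delta\sqrt p\le\varepsilon$.

*Step 3: counting.* For large $C_*$, the exceptional events of all rounds have total probability at most $N_0(4pe^{-L}+e^{-L/2})\le\beta$. Outside these events, every round that does not stop raises $l$ by at least $\delta\rho/4$. By (M2), the stopping rule is then met within $N_0$ rounds. Finally, $N_0\le CL^2\sqrt p\,M\Delta/\varepsilon$, and each round uses at most $CL^3p/\varepsilon^2$ imputations. ■

## 6. Discussion

### 6.1. The approach to the mode and the final convergence.

For a fixed model with a regular maximum, averaged SAEM eventually converges at the rate $n^{-1/2}$ (Delyon et al. (1999), Theorem 7). There is no conflict with Theorem 1, whose models depend on $\varepsilon$. In these models $l$ rises with a slope of order $\varepsilon$ over a Fisher distance of order $\Delta/\varepsilon$. The bound measures the cost of this long ascent, and (5) shows that a smaller budget leaves a fixed fraction of the climb undone.

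### 6.2. Scope of the results.

The lower bound holds for any class containing the models of section 3, and in particular for curved exponential families. It does not apply to methods that inspect $\mu$ by means other than imputation. The upper bounds assume natural parameters and exact imputations. They count simulations only, and the maximization in the reweighting step is non-convex and may be expensive for large $p$.

We have not treated the case $p=1$, and a factor $pL^5$ separates the two sides of Corollary 2. Proposition 1 also leaves open the exact complexity of SAEM with step-sizes that are adaptive or not square-summable.

## Appendix A. Information and moments of the model of section 3

**Proof of Lemma 1:** Let $Q_y$ be the law of $\Pi$, and let $y'$ be an independent copy of $y=y(\omega)$. By convexity of the Kullback–Leibler divergence, the mutual information (in nats) is at most $E\,\mathrm{KL}(Q_y\|Q_{y'})$.

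For Poisson processes,

$$\mathrm{KL}(Q_y\|Q_{y'})=\int\Big(\pi_y\log\frac{\pi_y}{\pi_{y'}}-\pi_y+\pi_{y'}\Big)d\nu_\theta.$$

For finite intensities this follows from the likelihood ratio. It extends to $\sigma$-finite intensities by independence over a countable partition. Using $\log s\le s-1$ and (10), we get

$$\mathrm{KL}(Q_y\|Q_{y'})\le\int\frac{(\pi_y-\pi_{y'})^2}{\pi_{y'}}\,d\nu_\theta\le\frac{8\alpha^2}\lambda\int(w_y-w_{y'})^2d\nu_\theta.$$

We split the last integral at $v=9^J$. The function $s\mapsto\sqrt2e^{-s^2/2}$ is 1-Lipschitz and $|y-y'|\le3^{-J}$, so $(w_y-w_{y'})^2\le9^{-J}v$. By (6), the region $v\le9^J$ contributes at most 1.

On the region $v>9^J$ we use $(w_y-w_{y'})^2\le\sqrt2(w_y+w_{y'})$. By (7), (11) and the inequality $\int_1^\infty e^{-sv}dv/v\le\log(1+1/s)$,

$$\int_{v>9^J}w_y\,d\nu_\theta\le\log\Big(1+\frac1{9^Jd}\Big)\le\log145+(D(a)-J)^+\log9.$$

The same bound holds for $y'$ with its own value of $D(a)$. Taking expectations concludes the proof. ■

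**Proof of Lemma 3:** Condition (M1) is clear. In one block, for $u=(u_a,u_b)$, put

$$\tilde u=\sqrt\lambda\Big(\frac{u_a}{\sqrt t},\frac{u_b+au_a}t\Big),\qquad\tilde z=\frac1{\sqrt\lambda}\big(\sqrt t\,(x-av),\,tv\big).$$

Then $\langle u,z\rangle=\langle\tilde u,\tilde z\rangle$, $|\tilde u|=\|u\|_\theta$ and $|\tilde z|=\|z\|_\theta^*$. Under $\nu_\theta$, we have $\tilde z=\lambda^{-1/2}(\sqrt s\,G,s)$, where $G$ is standard normal and $s$ is distributed according to the measure $e^{-s}ds/s$.

The derivatives of $\psi$ are the moments of $\lambda\nu_\theta$. In these coordinates $I(\theta)$ is the identity, and

$$\partial^3\psi(\theta)[u]=\frac1{\sqrt\lambda}\begin{pmatrix}\tilde u_2&\tilde u_1\\\tilde u_1&2\tilde u_2\end{pmatrix}.$$

The squared Frobenius norm of this matrix is at most $5|\tilde u|^2/\lambda$. For $|\tilde u|=1$, the cubic form equals $\lambda^{-1/2}(3\tilde u_2-\tilde u_2^3)$, which is at most $2\lambda^{-1/2}$ in absolute value. Summing over the blocks gives (SK($\lambda^{-1/2}$)) and the third condition of (REG).

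The cumulants of an imputation are the moments of $\pi_y\nu_\theta$, and $\pi_y\le2\lambda$. The standardized covariance matrix $\Sigma$ of the product model therefore satisfies $\Sigma\le2\,\mathrm{Id}$, which is the first condition. In each block,

$$\int|\tilde z|^4\pi_y\,d\nu_\theta\le\frac2\lambda\int_0^\infty(3s^2+2s^3+s^4)e^{-s}\frac{ds}s=\frac{26}\lambda.$$

Cumulants that involve several blocks vanish, and so does the fourth cumulant of the extra Gaussian coordinate. Expanding the fourth moment in cumulants, we obtain

$$E\big[|\tilde\xi|^2\langle\tilde\xi,\tilde u\rangle^2\big]\le\mathrm{tr}(\Sigma)\,\tilde u^t\Sigma\tilde u+2\tilde u^t\Sigma^2\tilde u+\frac{26}\lambda|\tilde u|^2\le\Big(4p+8+\frac{26}\lambda\Big)|\tilde u|^2.$$

Since $p\ge2$, this gives the second condition. ■

## Appendix B. Convergence of the corrected procedure

**Proof of Theorem 2:** In both parts the step-sizes will satisfy $\eta_k\le1/K$ and $K\eta_k\le\sqrt p\,\gamma_k\le\sqrt p$. By (4) with $M=K/2$, the segment $[\theta_k,\theta_{k+1}]$ lies in $\Theta$. Along it, the norms are within a factor 2 of those at $\theta_k$.

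Put $h_k=W_k^t\partial l(\theta_k)$ and $e_k=\hat h_k-h_k$. Note that $|h_k|=\chi(\theta_k)$.

*Step 1: the error.* By (2), conditionally on the past, $Y_k$ has mean $\partial l(\theta_{k+1})$ and $V_k$ has mean $\partial l(\theta_{k+1})-\partial l(\theta_k)$. The correction $W_k^tV_k+(W_{k+1}-W_k)^tY_k$ in (12) thus has mean $h_{k+1}-h_k$. Consequently $e_{k+1}-(1-\gamma_k)e_k$ is a martingale increment. We bound its three components for one repetition.

First, $E|W_{k+1}^t\xi|^2\le\kappa p$, where $\xi$ is the centered imputation at $\theta_{k+1}$.

Next, $(W_{k+1}-W_k)^t\xi=(\mathrm{Id}-R_k^{-1})W_{k+1}^t\xi$. By the inequality $|\sqrt s-1|\le|s-1|$ and the third condition of (REG),

$$\|R_k^{-1}-\mathrm{Id}\|_F\le\|R_k^{-2}-\mathrm{Id}\|_F\le\int_0^1\big\|W_k^t\,\partial^3\psi(\theta_k+su_k)[u_k]\,W_k\big\|_F\,ds\le8K\eta_k.$$

This component therefore has second moment at most $64\kappa K^2\eta_k^2$.

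Finally, $Z'-Z''$ is the difference of two independent centered imputations at $\theta'$. The first two conditions of (REG) give

$$E_{\theta'}\big[(\|Z'-Z''\|_{\theta'}^*)^2\langle Z'-Z'',u_k\rangle^2\big]\le8(K^2+\kappa^2p)\|u_k\|_{\theta'}^2.$$

Since $\|I(\theta')u_k\|_{\theta'}^*=\|u_k\|_{\theta'}\le2\eta_k$ and $K^2\ge p$, we obtain $E|W_k^tV|^2\le CK^2\eta_k^2$.

Using $K^2\eta_k^2\le p\gamma_k^2$, we conclude that

$$E|e_{k+1}|^2\le(1-\gamma_k)E|e_k|^2+Cp\gamma_k^2/m,\qquad E|e_0|^2\le\kappa p/m_0.\tag{17}$$

*Step 2: the ascent.* By (2), $\partial^2l\ge-I$. Moreover, $\langle\partial l(\theta_k),u_k\rangle\ge\eta_k(|h_k|-2|e_k|)$. Taylor's formula yields

$$l(\theta_{k+1})\ge l(\theta_k)+\eta_k\chi(\theta_k)-2\eta_k|e_k|-2\eta_k^2.\tag{18}$$

Summing and using (M2), for all $N$,

$$\sum_{k<N}\eta_kE\chi(\theta_k)\le\Delta+2\sum_{k<N}\big(\eta_kE|e_k|+\eta_k^2\big).\tag{19}$$

*Step 3: proof of (i).* Take

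$$\eta=\min\Big(\frac\varepsilon{24},\frac1K\Big),\quad\gamma=\frac{K\eta}{\sqrt p},\quad m=\Big\lceil\frac{C_0p\gamma}{\varepsilon^2}\Big\rceil,\quad m_0=\Big\lceil\frac m\gamma\Big\rceil,\quad N=\Big\lceil\frac{12\Delta}{\varepsilon\eta}\Big\rceil.$$

By (17), $E|e_k|^2\le Cp\gamma/m$, which is at most $(\varepsilon/24)^2$ for large $C_0$. By (19), an iterate chosen uniformly among $\theta_0,\dots,\theta_{N-1}$ satisfies $E\chi(\hat\theta)\le\varepsilon/4$. Markov's inequality gives the stated probability.

Since $p\gamma/\varepsilon^2=\sqrt p\,K\eta/\varepsilon^2\ge1/24$, we have $m\le Cp\gamma/\varepsilon^2$. The number of imputations is

$$3Nm+m_0\le C\big(\sqrt p\,K\Delta/\varepsilon^3+p/\varepsilon^2\big).$$

The first term dominates, because $K\ge\sqrt p$ and $\Delta\ge\varepsilon$.

*Step 4: proof of (ii).* Here $\gamma_k-\gamma_{k+1}\le\frac23\gamma_k^2$, so (17) gives $E|e_k|^2\le Cp\gamma_k$ by induction. It follows that $\sum_k(\eta_kE|e_k|+\eta_k^2)\le C$. The rate follows from (19) and the bound $\sum_{k<n}\eta_k\ge n^{1/3}/(K\log^2(n+2))$.

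By (18), w.p. 1 the sequence $l(\theta_k)$ is non-decreasing up to summable terms. It is bounded above, so it converges. By (19), $\sum\eta_k|h_k|<\infty$ w.p. 1, and hence $\liminf|h_k|=0$. Also,

$$h_{k+1}=R_k\Big(h_k+\int_0^1W_k^t\,\partial^2l(\theta_k+su_k)u_k\,ds\Big),$$

so (2), (4) and (REG) give $|h_{k+1}-h_k|\le\eta_k(K|h_k|+8\kappa)$.

Fix $s>0$. Each sufficiently late passage of $|h_k|$ from below $s$ to above $2s$ then adds at least a fixed positive amount to $\sum\eta_k|h_k|$. There are thus finitely many such passages. Since $s$ is arbitrary, $|h_k|\to0$. ■

## Appendix C. Accuracy of the reweighting step

**Proof of Lemma 4:** The hypothesis gives $E\cosh(hX_i)\le e^7$. Hence $\sigma^2\le2e^7/h^2$ and $Ee^{h|X|_\infty}\le2pe^7$. Since $\rho=h/(4L)$, we have $\sigma\rho\le1$ for large $C_*$.

Let $B=\{|X|_\infty\le1/\rho\}$. Using $(1+s)e^{\rho s}\le(4/h)e^{hs/2}$ for $s\ge0$, we obtain

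$$E\big[(1+|X|_\infty)e^{\rho|X|_\infty}\,\mathbb I(B^c)\big]\le\tau\triangleq48e^7pM\,e^{-2L}.\tag{20}$$

In particular, all $n_1$ draws lie in $B$ except with probability $n_1\tau$.

For $j\ge1$, consider the $p^j$ variables $\rho^{j-1}X_{i_1}\cdots X_{i_j}\mathbb I(B)$. Each is bounded by $1/\rho$ and has second moment at most $\sigma^2$. By Bernstein's inequality (Boucheron et al. (2013), Theorem 2.10), its sample mean is within $\sigma\sqrt{2x/n_1}+x/(\rho n_1)$ of its expectation, except with probability $2e^{-x}$. Take $x=jL$. Except with total probability $2\sum_j(pe^{-L})^j\le4pe^{-L}$, all deviations of degree $j$ are at most $j\zeta$, for all $j$, where

$$\zeta=\sigma\sqrt{2L/n_1}+L/(\rho n_1)\le3\sigma\delta/\sqrt{C_1}.$$

Put $G=e^F$ and $\hat G=e^{\hat F}$. For $u\in\mathcal U$, the coefficients of the polynomial $\langle u,X\rangle^j$ have absolute sum at most $\rho^j$. Expanding the exponential on $B$, and using (20) outside $B$, we get uniformly on $\mathcal U$

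$$|\partial\hat G-\partial G|_\infty\le\sum_{j\ge0}\frac{(j+1)\zeta}{j!}+\tau=2e\zeta+\tau,\qquad|\hat G-G|\le e\rho\zeta+\tau.$$

On $\mathcal U$ we also have $G\ge e^{-1}(1-\tau)\ge1/3$. Moreover $|\partial\hat F|_\infty\le1/\rho$, because $\partial\hat F$ is a weighted mean of the draws. Therefore

$$|\partial\hat F-\partial F|_\infty=\frac1G\big|\partial\hat G-\partial G+(G-\hat G)\,\partial\hat F\big|_\infty\le9e\zeta+6\tau/\rho.$$

Choose $C_1$ so that $9e\zeta\le\sigma\delta/200$. The quantities $n_1$, $1/\delta$ and $1/\rho$ are bounded by fixed polynomials in $L$ and $pM/\varepsilon$, and $pM/\varepsilon\le e^{L/C_*}$. For large $C_*$ we thus have $6\tau/\rho\le\delta/200$ and $n_1\tau+4pe^{-L}\le e^{-L/2}$. This concludes the proof. ■
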